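# Safe Action Model Learning with Arbitrarily Correlated Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned planning model is safe if it permits an action only in states where it predicts the action's results accurately. Existing methods for stochastic domains assume independent effects or a constant number of outcomes per action, and their safety guarantees depend on these assumptions. We give a learner that is safe for *every* distribution of effects. It is also approximately complete, with polynomial time and sample complexity, whenever the possible successor states have bounded VC dimension. This covers actions with polynomially many outcomes, conditional effects, and low-dimensional continuous disturbances. For $n$ fluents, dimension $v$, and effects that consult $c$ fluents each, the dependence on $n$ is $n^{\Theta(cv)}$. It follows that a class of effects closed under deleting fluents is efficiently and safely learnable exactly when it has polynomially many outcomes. Our model computes its prediction separately in each state. We prove that this is necessary: learning a state-independent list of outcomes is NP-hard for actions with just three outcomes. In particular, the polynomial-time guarantee stated by Deng and Juba (2026) cannot hold unless NP = RP.

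**Keywords:** offline learning; stochastic planning; method of moments; VC dimension

## 1. Introduction

A planner needs a description of when each action applies and what it does. Such descriptions, written in languages like PPDDL (Younes and Littman, 2004), are laborious to produce, so one would like to learn them from demonstrations. But a planner may use a learned model in states that no demonstration visited, and it may exploit any error it finds there. *Safe* learning addresses this by requiring the model to forbid whatever it cannot predict accurately. To be useful, the model must also be *approximately complete*: it must permit most of what the demonstrators do.

Stochastic effects are difficult because a transition hides every effect that sets a fluent to its current value. Each state thus exposes a different projection of the effect distribution. Juba and Stern (2022) handled this for effects that are independent across fluents. Deng and Juba (2026) considered correlated effects with $r$ possible outcomes. They used moments of order $O(\log r)$, at a cost of $n^{O(\log r)}$ for $n$ fluents, which is polynomial only for constant $r$.

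Many simple actions have more outcomes than this. Suppose an arm strikes a tower and all blocks above a random height fall. The number of outcomes grows with the tower, and the effects are strongly correlated. Or suppose a container breaks and wets every location in a disc of random center and radius. Then there can be $\Theta(n^3)$ outcomes. There is also a more basic concern. A user who does not know the dynamics is unlikely to know that there are at most $r$ outcomes, and if that assumption is wrong, the safety theorem no longer applies.

We address both issues by replacing the number of outcomes with the *VC dimension* of the set of successor states. It is at most $\log_2 r$, but it is $1$ for the tower and at most $3$ for the spill. Moreover, the learner can check it from data well enough that safety need not assume it.

**Contributions.** *First,* we show that marginals on $2v$ fluents determine a distribution whose support has VC dimension $v$, with only polynomial amplification of errors (Lemma 1). *Second,* we obtain a learner that is safe for all effect distributions and complete wherever the dimension is at most $v$ (Theorems 7 and 8). It handles conditional effects and uses no semidefinite programming, both of which Deng and Juba left open. *Third,* we extend the method to two classes with exponentially many outcomes: independent blocks, and independent events that overlap (Theorem 9). *Fourth,* we prove that our exponent is optimal up to a constant factor, and we characterize the learnable classes of unconditional effects that are closed under deleting fluents (Theorem 10 and Corollary 11). *Finally,* we show that assembling the projections seen in different states into a single list of outcomes, as Deng and Juba propose, is NP-hard even approximately (Theorems 12 and 13). Our learner avoids this step, and so it also supplies a polynomial-time solution to their problem.

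**Related work.** Pasula et al. (2007) learn outcome lists heuristically, and Walsh et al. (2009) learn the probabilities of outcomes that are given in advance. Mordoch et al. (2024) safely learn deterministic conditional effects. Requiring soundness on all distributions and completeness on structured ones follows the testable learning framework of Rubinfeld and Vasilyan (2023).

Recovering a sparse distribution from partial views is known as population recovery (Dvir et al., 2012). Wigderson and Yehudayoff (2016) do so using marginals of order $O(\log r)$. Gurvits (1997) and Smolensky (1997) showed that every function on a class of VC dimension $v$ is a polynomial of degree at most $v$; see also Moran and Rashtchian (2016). That gives identifiability from *exact* moments. To learn from samples we need a polynomial bound on the effect of errors, which we derive from the edge-density bound of Haussler et al. (1994).

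Graph coloring is a familiar source of hardness for proper learning (Pitt and Valiant, 1988) and matrix completion (Hardt et al., 2014). Our reductions place no limit on the number of outcomes in the learned model. They hide a coloring by permuting its colors, as in the zero-knowledge proof of Goldreich et al. (1991).

## 2. Preliminaries

We first define the learning problem, and then prove the inequality on which the algorithm rests.

### 2.1. Stochastic Safe Action Model Learning

Let $F$ be a set of $n\ge2$ Boolean fluents and $A$ a set of actions. A state is a vector $s\in\{0,1\}^F$, and $s_U$ is its restriction to $U\subseteq F$. For $\nu:\{0,1\}^F\to\mathbb R$, the *marginal* on $U$ is $\nu_U(b)=\sum_{x:x_U=b}\nu(x)$. We write $\|\cdot\|$ for the $\ell_1$ norm and $\mathrm{TV}(P,Q)=\frac12\|P-Q\|$.

For $c\ge1$, a domain is *$c$-local* if each action $a$ has the following form. Its precondition is a CNF with at most $c$ literals per clause. When it is executed in state $s$, a fresh *disturbance* $\xi$ is drawn, independently of the past, from a distribution that depends only on $a$. The next state is given by

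$$s'_f=g_{a,f}\big(s_{\mathrm{pa}_a(f)},\xi\big),\qquad |\mathrm{pa}_a(f)|\le c .$$

The learner knows $c$. It does not know the preconditions, the parent sets $\mathrm{pa}_a(f)$, the functions $g_{a,f}$, or the law of $\xi$, which is arbitrary. We write $Q^{s,a}$ for the law of $s'$, and $\mathrm{pa}_a(U)=\bigcup_{f\in U}\mathrm{pa}_a(f)$.

Every PPDDL action with a conjunctive precondition and unconditional effects is $1$-local, however its probabilistic blocks are combined. In this case $\xi$ is a random partial assignment, called an *outcome*, and $\mathrm{pa}_a(f)=\{f\}$. Conditional effects are $c$-local if the conditions governing any one fluent mention at most $c-1$ other fluents.

A *demonstration* is obtained by drawing a problem (an initial state and a goal) and a policy from an arbitrary distribution, and then running the policy for at most $L$ legal steps. Policies may use their history and randomness, and they may stop. The learner receives $m$ independent demonstrations. It outputs a *model*: a procedure that, given $(s,a)$, either forbids $a$ or permits it and returns a distribution $\hat Q^{s,a}$. Following Deng and Juba (2026), we ask for two properties.

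1. *$\epsilon$-safety.* Every permitted action is legal. From every initial state, and for every policy taking at most $L$ permitted actions, the laws of the trajectory in the model and in the domain are within $\epsilon$ in total variation.
2. *$\epsilon$-completeness.* With probability at least $1-\epsilon$ over a fresh problem and policy, some policy using at most $L$ permitted actions reaches the goal in the model with probability at least $p-\epsilon$. Here $p$ is the true success probability of the drawn policy.

Throughout, $\epsilon$ and the failure probability $\delta$ lie in $(0,1/2)$.

#### 2.1.1. Comparison to factored reinforcement learning

The standard factored MDP also bounds the number of parents of each fluent, but it gives each fluent its own independent disturbance (Kearns and Koller, 1999). The single-fluent marginals then determine the transition distribution. In our setting all fluents share a disturbance. Locality still lets us estimate small marginals, but even for $c=1$ the joint distribution $Q^{s,a}$ can be arbitrary. The learner must decide when those marginals determine it.

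### 2.2. VC dimension

A set $C\subseteq\{0,1\}^F$ *shatters* $U$ if $\{x_U:x\in C\}=\{0,1\}^U$. Its VC dimension is the largest size of a shattered set. The *dimension* of a distribution is the VC dimension of its support. We use two standard facts.

**Theorem** *(Sauer, 1972; Haussler et al., 1994) If $C$ has VC dimension at most $v$, then $|C|\le(n+1)^v$, and at most $v|C|$ unordered pairs of elements of $C$ differ in exactly one coordinate.*

The following bounds on the dimension of $Q^{s,a}$ hold whatever the probabilities are.

| Action | Dimension at most |
|---|---|
| Has $r$ outcomes | $\log_2 r$ |
| Changes at most $t$ fluents at a time | $t$ |
| Has nested sets of changes, as in the tower | $1$ |
| Makes true the fluents in a random disc | $3$ |
| Sets each fluent by the sign of a degree-$p$ polynomial in $\xi\in\mathbb R^h$ | $O(h\log 2p)$ |

The last row follows from Goldberg and Jerrum (1995).

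### 2.3. Identifiability from small marginals

**Lemma 1** *Let $v\ge1$, and let $\nu:\{0,1\}^F\to\mathbb R$ have support of VC dimension at most $v$. Then*

$$\|\nu\|\le\sum_{|U|=\min(2v,n)}\|\nu_U\| .$$

**Proof** We may assume $n>2v$. We first show that forgetting one fluent causes little cancellation on average. Call two points an *edge* if they differ in exactly one coordinate, and let $C_t=\{x:|\nu(x)|>t\}$. For $t\ge0$, the set $C_t$ has VC dimension at most $v$. Hence

$$\sum_{\text{edges }\{x,y\}}\min(|\nu(x)|,|\nu(y)|)=\int_0^\infty\#\{\text{edges within }C_t\}\,dt\le v\int_0^\infty|C_t|\,dt=v\|\nu\| .$$

(This weighted form of the edge bound also underlies Haussler (1995).) Forgetting $f$ adds the values at the two ends of each edge in direction $f$. Since $|\alpha+\beta|\ge|\alpha|+|\beta|-2\min(|\alpha|,|\beta|)$, we obtain

$$\sum_{f\in F}\|\nu_{F\setminus\{f\}}\|\ge(n-2v)\|\nu\| .$$

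The support of any marginal $\nu_T$ also has VC dimension at most $v$, so the same argument gives

$$\sum_{f\in T}\|\nu_{T\setminus\{f\}}\|\ge(|T|-2v)\|\nu_T\| .$$

Put $w_j=\sum_{|T|=j}\|\nu_T\|$. Summing over all $T$ of size $j$ yields $(n-j+1)w_{j-1}\ge(j-2v)w_j$. Therefore

$$w_{2v}\ge w_n\prod_{j=2v+1}^n\frac{j-2v}{n-j+1}=w_n=\|\nu\| . \qquad ■$$

## 3. Overview of Our Approach

The learner takes an integer $v\ge1$ that sets its budget. The choice of $v$ affects how much the model permits, but not whether it is safe. We use the parameters

$$k=2cv,\quad B=n^{2v},\quad M=(2n+1)^{2k},\quad \eta=\frac{\epsilon}{7LB^2},\quad N=\left\lceil\frac{5\cdot16^v}{\eta^2}\ln\frac{4|A|M^2}{\delta}\right\rceil .$$

### 3.1. Learning preconditions

A *context* $\rho$ is an assignment to at most $2k$ fluents. There are at most $M$ contexts. A transition *matches* $(a,\rho)$ if it uses $a$ in a state that agrees with $\rho$. The pair $(a,\rho)$ is *known* if at least $N$ training transitions match it. We say that $(s,a)$ is *covered* if $(a,s_J)$ is known for all $|J|\le2k$. This is a CNF condition on $s$, with one clause for each unknown context.

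The model forbids all uncovered pairs. In a covered pair the action is legal, because on the fluents of any clause of the true precondition, $s$ agrees with a state where $a$ was executed.

### 3.2. Learning effects

For a known $(a,\rho)$ and $|U|\le2v$, let $\mu_U^{a,\rho}$ be the empirical distribution of $s'_U$ over the first $N$ matching transitions. These tables are all that the learner stores.

Since the parents are unknown, we select a table by the consistency test of Strehl et al. (2007). Fix a covered $(s,a)$ and a set $U$. Call a set $J$ of size at most $k$ *stable* if

$$\big\|\mu_U^{a,s_J}-\mu_U^{a,s_{J\cup J'}}\big\|\le2\eta/3\quad\text{for all }|J'|\le k .$$

Set $\mu_U=\mu_U^{a,s_J}$ for the first stable $J$. If some $U$ has no stable set, forbid the action.

We say that tables $(\mu_U)_{|U|\le2v}$ are *$\eta$-accurate* for $Q$ if $\|\mu_U-Q_U\|\le\eta$ for every such $U$. The following is proved in Appendix C.

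**Lemma 2** *In every $c$-local domain, with probability at least $1-\delta/2$, the following holds for all covered $(s,a)$ simultaneously: stable sets exist, and the selected tables are $\eta$-accurate for $Q^{s,a}$.*

The model passes these tables to Algorithm 1. It forbids the action if the algorithm rejects, and otherwise returns the algorithm's output as $\hat Q^{s,a}$. A table is available for *every* small set of fluents in the state at hand, so there are no missing entries to fill in.

## 4. Effects Algorithm

A set of VC dimension at most $v$ omits some pattern on every $v+1$ fluents. The algorithm looks for these patterns in the tables. If it finds them, they confine almost all the probability to a short, explicit list of states, whatever the true distribution is. A linear program then fits the probabilities.

> **Algorithm 1: Certified Effect Reconstruction**
>
> **input:** real-valued tables $(\mu_U)_{|U|\le2v}$ and a tolerance $\eta$
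>
> **output:** a distribution on states, or "reject"
>
> 1. For each $U$ of size $v+1$, choose $b_U$ minimizing $\mu_U(b_U)$. Reject if any of these minima exceeds $\eta$.
> 2. List $C=\{x:x_U\ne b_U\text{ for all }|U|=v+1\}$. Reject if $C$ is empty.
> 3. Return a distribution $\hat Q$ on $C$ minimizing $\max_{|U|\le2v}\|\hat Q_U-\mu_U\|$.

For example, take the tower with $v=1$, and let $x_i$ indicate that block $i$ fell. For $i<j$, block $i$ never falls while block $j$ stays. Excluding these patterns leaves just the states $0\cdots01\cdots1$, whose probabilities are differences of single-fluent marginals. Now suppose that an unexpected mechanism often removes a middle block alone, so that some pair shows all four patterns. Then the algorithm rejects.

### 4.1. Analysis of the reconstruction

**Lemma 3** *Algorithm 1 runs in time polynomial in $n^v$ and the bit length of its input.*

**Proof** Order the fluents. Let $C_i$ consist of the assignments to the first $i$ fluents that avoid every $b_U$ with $U$ among those fluents. No set of size $v+1$ is shattered by $C_i$, so $|C_i|\le(n+1)^v$. We obtain $C_{i+1}$ by testing both extensions of each member of $C_i$, and $C_n=C$. Step 3 is a linear program of size $n^{O(v)}$. ■

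**Lemma 4** *Let $\eta\le1/(4B)$, and suppose the tables are $\eta$-accurate for an arbitrary distribution $Q$.*

*(a) If Algorithm 1 returns $\hat Q$, then $\mathrm{TV}(\hat Q,Q)\le7\eta B^2$.*

*(b) If $Q$ has dimension at most $v$, then Algorithm 1 does not reject.*

**Proof** Suppose Step 1 does not reject. Then $Q_U(b_U)\le2\eta$ for each of at most $B$ sets $U$. Thus $Q$ puts mass at most $2\eta B\le1/2$ outside $C$, and Step 2 does not reject either.

Let $Q'$ be $Q$ conditioned on $C$, so that $\|Q'-Q\|\le4\eta B$. Then $Q'$ is feasible in Step 3, with value at most $\eta+4\eta B\le5\eta B$. The value of $\hat Q$ is no larger, so $\|\hat Q_U-Q'_U\|\le10\eta B$ for all $|U|\le2v$. The difference $\hat Q-Q'$ is supported on $C$, which has VC dimension at most $v$ by construction. Lemma 1 gives $\|\hat Q-Q'\|\le10\eta B^2$. Hence $\|\hat Q-Q\|\le14\eta B^2$, which proves (a).

If $Q$ has dimension at most $v$, then each $U$ of size $v+1$ has a pattern $b$ with $Q_U(b)=0$, and so $\mu_U(b)\le\eta$. Step 1 therefore does not reject, which proves (b). ■

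**Corollary 5** *Let $P$ have dimension at most $v$, and let $R$ be any distribution. If $\|P_U-R_U\|\le\eta\le1/(4B)$ for all $|U|\le2v$, then $\mathrm{TV}(P,R)\le14\eta B^2$.*

**Proof** Run Algorithm 1 on the marginals of $P$. It returns a distribution, and Lemma 4(a) applies to both $P$ and $R$. ■

These results also hold, with the same bounds, on any subset of the fluents.

### 4.2. Independent components

Independent effects can produce exponentially many successors. We can still reconstruct the distribution if it is promised to have one of the following forms.

- *Blocks.* An unknown partition of $F$ makes $Q^{s,a}$ a product of distributions, each of dimension at most $v$.
- *Events.* Unknown sets $E_1,E_2,\ldots,E_h\subseteq F$ fire independently with unknown probabilities. A fluent changes exactly when a set containing it fires. The family $\{\emptyset,E_1,\ldots,E_h\}$ has VC dimension at most $v$.

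The first form includes the classes of both Juba and Stern (2022) and Deng and Juba (2026). The second allows many independent spills, for example, with no bound on how many of them reach one location.

**Lemma 6** *For either form and any $\alpha\in(0,1)$, there is $\eta=(\alpha/n)^{O(v)}$ with the following property. From $\eta$-accurate probability tables, one can compute a distribution of the same form within total variation $\alpha$ of $Q^{s,a}$, in time polynomial in $(n/\alpha)^v$ and the input length.*

Appendix A reduces both cases to Algorithm 1.

## 5. Safety and Completeness

We now combine the estimates with the reconstruction.

**Theorem 7 (Safety)** *For every $c$-local domain, every distribution of demonstrations, and every $v$ and $m$, the learned model is $\epsilon$-safe with probability at least $1-\delta/2$.*

**Proof** Assume the event of Lemma 2. Every permitted pair $(s,a)$ is covered, and hence legal. By Lemma 4(a),

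$$\mathrm{TV}(\hat Q^{s,a},Q^{s,a})\le7\eta B^2=\epsilon/L .$$

Run any policy of permitted actions in the model and in the domain, with the same initial state and the same internal randomness. While the histories agree, couple the next states optimally. Each step separates the histories with probability at most $\epsilon/L$, so they ever differ with probability at most $\epsilon$. ■

Completeness needs low dimension only where the demonstrators go. Let $\beta$ be the probability that a demonstration contains a step $(s,a)$ at which $Q^{s,a}$ has dimension greater than $v$.

**Theorem 8 (Approximate Completeness)** *Let $\gamma\in(0,1)$ and $m\ge2N|A|M/\gamma$. With probability at least $1-\delta$, the model is $\epsilon$-safe and permits every step of a fresh demonstration with probability at least $1-\beta-\gamma$.*

*In particular, if $\beta=0$, then*

$$m=n^{O(cv)}\,\frac{|A|L^2}{\epsilon^4}\log\frac{|A|}{\delta}$$

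*demonstrations suffice for an $\epsilon$-safe, $2\epsilon$-complete model. Constructing and querying the model take time polynomial in $m$, $L$, $|A|$ and $n^{cv}$.*

**Proof** Call $(a,\rho)$ *common* if a demonstration contains a matching transition with probability at least $\gamma/(|A|M)$. For a common pair, the number of training demonstrations containing a match is binomial with mean at least $2N$. By the Chernoff bound, it is below $N$ with probability at most $e^{-N/4}\le\delta/(2|A|M)$. Thus, with probability at least $1-\delta$, all common pairs are known and the event of Lemma 2 holds. The latter gives safety, as in Theorem 7.

By a union bound, a fresh demonstration matches some pair that is not common with probability at most $\gamma$. Otherwise all its steps are covered. By Lemma 4(b), every covered step of dimension at most $v$ is permitted. This proves the first claim.

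Now let $\beta=0$ and $\gamma=\epsilon^2$. For a given problem and policy with success probability $p$, let $b$ be the probability of taking a forbidden step. Since $\mathbb E[b]\le\epsilon^2$, we have $b\le\epsilon$ with probability at least $1-\epsilon$. Consider the policy that follows the given one but stops just before a forbidden step. It succeeds with probability at least $p-b$ in the domain, and by safety with probability at least $p-b-\epsilon$ in the model.

There are $|A|n^{O(cv)}$ table entries, and selecting stable sets takes $n^{O(cv)}$ comparisons. Lemma 3 bounds the remaining time. ■

**Theorem 9** *Suppose a $c$-local domain is promised to have the block form at all legal pairs $(s,a)$, or to have the event form at all of them. Then, with probability at least $1-\delta$, an $\epsilon$-safe, $2\epsilon$-complete model can be learned from $|A|(n^cL/\epsilon)^{O(v)}\log(|A|/\delta)$ demonstrations, in time polynomial in this quantity.*

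**Proof** Take $\eta$ from Lemma 6 with $\alpha=\epsilon/L$, define $N$ accordingly, and use that lemma's procedure in place of Algorithm 1. On the event of Lemma 2, every covered pair is permitted and has error at most $\epsilon/L$. The proofs of Theorems 7 and 8 then apply. ■

Unlike Theorem 7, this guarantee of safety depends on the promise. Section 6.1 shows that it must.

The model of Theorem 8 can be written in PPDDL extended with derived predicates (Thiébaux et al., 2005). Round each $\hat Q^{s,a}$ to the uniform distribution on a list of $K=\lceil(n+1)^vL/\epsilon\rceil$ states, allowing repetitions. This adds at most $\epsilon/L$ error per step. The permission test and each bit of the $i$th listed state are computed from $s$ by polynomial-size circuits, whose gates we declare as derived predicates. The action becomes one probabilistic block with $K$ equally likely branches of conditional effects.

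## 6. Lower Bounds

### 6.1. The dependence on dimension

**Theorem 10** *Let $c,v\ge1$, $q\ge2$ and $n=v(cq+1)$. Suppose a learner returns a $\frac15$-safe, $\frac15$-complete model with probability at least $\frac45$ on all $c$-local domains with $n$ fluents and dimension at most $v$. Then it needs at least $0.4\,q^{cv}$ demonstrations, even when $|A|=L=1$.*

**Proof** There are output fluents $o_1,\ldots,o_v$, and selector fluents $u_{i,j,l}$ for $i\le v$, $j\le c$, $l\le q$. The action is always legal and never changes a selector. For $t\in[q]^{v\times c}$, let $s^t$ be the state in which exactly the selectors $u_{i,j,t_{ij}}$ are true. A demonstration picks $t$ uniformly and executes the action once from $s^t$, with goal $o_1$.

In the domain $D_0$, the action sets the outputs to a uniform $z\in\{0,1\}^v$. In the domain $D_t$, it also draws an independent $y$, uniform among the strings of even parity. It sets $o_i=y_i$ if $u_{i,j,t_{ij}}$ is true for all $j$, and $o_i=z_i$ otherwise. All these domains are $c$-local and have dimension at most $v$.

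Any proper subset of the bits of $y$ is uniform. Hence $D_t$ and $D_0$ have the same successor distribution at $s^{t'}$ for every $t'\ne t$. The laws of their training sets are therefore within $mq^{-cv}$ in total variation. At $s^t$, however, their successor distributions are at distance $1/2$.

Let $G_t$ be the event that the model permits the action at $s^t$ and predicts a distribution within $1/5$ of that of $D_0$. In $D_0$ the demonstrator succeeds with probability $1/2$, so completeness requires permission at four fifths of the initial states. By averaging, some $t$ has $\Pr_{D_0}[G_t]\ge16/25$. In $D_t$, the event $G_t$ violates safety, so $\Pr_{D_t}[G_t]\le1/5$. Thus $mq^{-cv}\ge11/25$. ■

The proof uses completeness only on $D_0$, whose effects are independent coin flips. Taking $c=1$ and $q=2$, a learner that is safe on all $1$-local domains needs exponentially many demonstrations to be complete for independent effects. So the promise in Theorem 9 cannot be dropped.

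We can now characterize learnability. An *outcome family* is a set of partial assignments. Its dimension is the maximum, over states, of the VC dimension of the successors it produces. For a class $\mathcal K$ of families, a *$\mathcal K$-domain* has conjunctive preconditions, and each action draws its outcome from an arbitrary distribution on a member of $\mathcal K$.

**Corollary 11** *If $\mathcal K$ is closed under deleting fluents, the following are equivalent.*

1. *The families in $\mathcal K$ have bounded dimension.*
2. *Their sizes are bounded by a polynomial in their numbers of fluents.*
3. *Safe and approximately complete models of $\mathcal K$-domains are learnable from polynomially many demonstrations.*
4. *Such models are learnable in polynomial time, by a learner that remains safe on all $1$-local domains.*

**Proof** Theorems 7 and 8 show that (1) implies (4), which implies (3). An outcome is determined by its results on the all-false and all-true states. A family of dimension $v$ thus has at most $(n+1)^{2v}$ members, so (1) implies (2).

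Suppose (1) fails. By deleting fluents we obtain, for every $n$, a family on $n$ fluents and a state $s$ from which all $2^n$ states are successors. So (2) fails.

Let the goal be to change the first fluent of $s$, which $K=2^{n-1}$ successors achieve. Let the true successor distribution $Q$ be uniform on a random half of these, and let each demonstration take one step from $s$. Consider the overlap $\sum_x\min(\hat Q(x),Q(x))=1-\mathrm{TV}(\hat Q,Q)$, taken to be zero if the action is forbidden. Observed successors contribute at most $2m/K$. Given the data, each unobserved successor is in the support with probability at most $1/2$, so these contribute at most $1/2$ in expectation. A learner with $\epsilon=\delta=1/5$ has expected overlap at least $16/25$. Hence $m\ge0.07K$, and (3) fails. ■

### 6.2. The fragments cannot be composed efficiently

Call a model *state-independent* if, whenever it permits an action, it applies a partial assignment drawn by a polynomial-time sampler that does not see the state. Its preconditions may be arbitrary. This includes an explicit list of outcomes of any polynomial length, and more generally any unconditional PPDDL effect of polynomial size.

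We use the following result of Petrank (1994). For some $\kappa>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves more than a $\kappa$ fraction of the edges monochromatic.

**Theorem 12** *Let $\epsilon_0=\kappa/20$. Unless NP = RP, no polynomial-time learner returns an $\epsilon_0$-safe, $\epsilon_0$-complete, state-independent model with probability at least $1/2$. This holds even for $L=1$ and domains with a single action that has three equally likely, unconditional outcomes.*

**Proof** Given a graph, create a goal fluent $g$, a fluent $x_{u,j}$ for each vertex $u$ and $j\in\mathbb Z_3$, and a fluent $y_{uw,j}$ for each edge $uw$ and $j\in\mathbb Z_3$. Associate five *triples* with the edge $uw$:

$$\{x_{u,0},x_{u,1},x_{u,2}\},\qquad\{x_{w,0},x_{w,1},x_{w,2}\},\qquad\{x_{u,j},x_{w,j},y_{uw,j}\}\quad(j\in\mathbb Z_3).$$

To generate a demonstration, choose a random edge and then a random one of its triples. In the initial state, $g$ and this triple are false and all other fluents are true. The transition makes $g$ and one uniformly random member of the triple true. No coloring is needed to generate these data.

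Suppose the graph has a proper coloring $\chi$. Label $x_{u,j}$ by $\chi(u)+j$. Label $y_{uw,j}$ by the element of $\mathbb Z_3$ that differs from both $\chi(u)+j$ and $\chi(w)+j$. Every triple then contains each label once. Consider the always-legal action that picks a uniform label and makes true $g$ and all fluents with that label. It has three outcomes and produces exactly the demonstrations above.

Run the learner, and suppose it succeeds. Draw one partial assignment $e$ from its model. Call a triple *bad* unless $e$ sets exactly one of its members to true. By completeness, the initial states where the action is forbidden have total probability at most $\epsilon_0$. By safety, the triple of any other initial state is bad with probability at most $\epsilon_0$. The expected fraction of edges having a bad triple is thus at most $10\epsilon_0=\kappa/2$. With probability at least $1/2$, this fraction is at most $\kappa$.

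Color $u$ by the unique $j$ for which $e$ sets $x_{u,j}$ to true, and arbitrarily if there is no unique such $j$. An edge with no bad triple is properly colored, since a common color $j$ would put two true fluents in $\{x_{u,j},x_{w,j},y_{uw,j}\}$.

The reduction runs the learner for its allotted time and accepts if this coloring leaves at most a $\kappa$ fraction of the edges monochromatic. It accepts a 3-colorable graph with probability at least $1/4$, and it never accepts a graph of the other kind. Hence NP = RP. ■

Algorithm 1 of Deng and Juba (2026) outputs a list of global effect vectors with probabilities, which is a state-independent model. Their Theorems 5 and 6 imply the two properties of the model used above. Consequently, unless NP = RP, those theorems and the polynomial running time cannot all hold, even for $r=3$. The distribution in each demonstrated state of our instances is known in advance, so the obstacle lies in the composition step of their Section 4.2.

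With more outcomes, even very weak state-independent models are hard to find. The proof is in Appendix B.

**Theorem 13** *For every constant $\gamma\in(0,1/2)$ there is $r=(1/\gamma)^{O(1)}$ such that the following holds for domains with one action and $r$ outcomes. Unless NP = RP, no polynomial-time learner returns, with probability at least $1/2$, a state-independent model that permits the action and has total variation error at most $1-\gamma$ on a set of initial states of probability at least $\gamma$.*

## 7. Conclusions and Future Work

We have shown that safe learning in local domains needs no assumption about how effects are correlated, and that its cost is governed by the VC dimension of the successor states. Efficient learning is possible with polynomially many outcomes, provided the model's effects may depend on the state.

Several questions remain. We have not optimized the constant in the exponent $O(cv)$, and the algorithm as stated is unlikely to be practical. Our PPDDL encoding uses derived predicates, and we do not know whether ordinary conditional effects suffice. It would also be useful to retain completeness when an action has a rare but arbitrary "noise outcome," as in the rules of Pasula et al. (2007). Our learner remains safe in that case, but it may forbid the action.

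## Appendix A. Reconstruction with Independent Components

We prove Lemma 6. Write $Q=Q^{s,a}$.

**Blocks.** Take $\eta=\alpha/(511\,nv^2B^2)$. Call a set $U$ with $2\le|U|\le2v$ *linked* if

$$\|\mu_U-\mu_{U'}\otimes\mu_{U''}\|>3\eta$$

for every partition of $U$ into nonempty sets $U'$ and $U''$. If $U$ meets two true blocks, then some such partition has $Q_U=Q_{U'}\otimes Q_{U''}$, so $U$ is not linked. Define *cells* to be the connected components of the hypergraph of linked sets. Each cell lies within a true block. We run Algorithm 1 on each cell and output the product of the results.

We claim that for nonempty $U$ of size at most $2v$, the marginal $Q_U$ is within $6\eta(|U|-1)$ in norm of a distribution that is a product across cells. This is immediate if $U$ lies in one cell. Otherwise $U$ is not linked, so some partition has $\|Q_U-Q_{U'}\otimes Q_{U''}\|\le6\eta$. Induction on $U'$ and $U''$ proves the claim.

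Let $R$ be the product of the true marginals of the cells. The distribution in the claim has at most $2v$ factors, each within $12v\eta$ of the corresponding marginal of $Q$. Therefore

$$\|Q_U-R_U\|\le(2v+1)\,12v\eta\le36v^2\eta .$$

By Corollary 5, the marginals of $Q$ and $R$ on each true block are within $504v^2\eta B^2$ in total variation. Both distributions are products across the true blocks, so $\mathrm{TV}(Q,R)\le504nv^2\eta B^2$. Each cell has dimension at most $v$, so by Lemma 4 our output is within $7n\eta B^2$ of $R$. The total error is at most $\alpha$.

**Events.** The probability that no event touches a set is a product over events, a fact used for OR-gate distributions by Kearns et al. (1994). We take logarithms to obtain the marginals of a distribution of low dimension. Put

$$\theta=\frac{\alpha}{4n},\qquad\Lambda=n\ln\frac1\theta,\qquad\eta=\frac{\alpha\,\theta^{2v}}{56\cdot9^vB^2}.$$

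Let $X$ be the set of fluents that change, and let $z(U)=\Pr[X\cap U=\emptyset]$. For $|U|\le2v$, the tables give an estimate $\hat z(U)=\mu_U(s_U)$ with error at most $\eta$. Let $W=\{f:\hat z(\{f\})\ge2\theta\}$. Then $z(\{f\})\ge\theta$ for $f\in W$, and $z(\{f\})\le3\theta$ otherwise. In particular, all fluents outside $W$ change, except with probability at most $3\alpha/4$.

Every event $E_j$ that meets $W$ has firing probability $p_j<1$. For these events set $\lambda_j=-\ln(1-p_j)$. For $U\subseteq W$,

$$-\ln z(U)=\sum_{j:E_j\cap U\ne\emptyset}\lambda_j\le\sum_{f\in U}-\ln z(\{f\})\le|U|\ln\frac1\theta .$$

Hence $z(U)\ge\theta^{|U|}$ and $\sum_j\lambda_j\le\Lambda$.

Define a distribution $R$ on subsets of $W$ by adding mass $\lambda_j/\Lambda$ at $E_j\cap W$ for each $j$ and placing the remaining mass at $\emptyset$. It has dimension at most $v$. By Poisson thinning, $X\cap W$ has the law of the union of a $\mathrm{Poisson}(\Lambda)$ number of independent draws from $R$. Moreover,

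$$\Pr_{E\sim R}[E\cap U=\emptyset]=1+\frac{\ln z(U)}{\Lambda}.$$

For $|U|\le2v$, both $z(U)$ and $\hat z(U)$ are at least $\theta^{2v}/2$. Substituting $\hat z$ thus changes this quantity by at most $2\eta\theta^{-2v}/\Lambda$. Inclusion-exclusion expresses the entries of $R_U$ using $3^{|U|}\le9^v$ such terms in total. We obtain tables that are $\eta'$-accurate for $R$, where

$$\eta'=\frac{2\cdot9^v\eta}{\theta^{2v}\Lambda}=\frac{\alpha}{28\Lambda B^2}.$$

By Lemma 4, Algorithm 1 returns $\hat R$ with $\mathrm{TV}(\hat R,R)\le\alpha/(4\Lambda)$.

Our output changes all of $F\setminus W$. It also fires each $E$ in the support of $\hat R$ independently, with probability $1-e^{-\Lambda\hat R(E)}$. On $W$, this is the union of $\mathrm{Poisson}(\Lambda)$ draws from $\hat R$. Coupled draws from $R$ and $\hat R$ all agree except with probability at most $\Lambda\,\mathrm{TV}(\hat R,R)\le\alpha/4$, so the total error is at most $\alpha$. The output is a list of independent events; we do not need it to meet the same dimension bound. Running the construction with $\alpha/2$ leaves room to evaluate the logarithms and exponentials to polynomially many bits. ■

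## Appendix B. Hardness of Weak State-Independent Models

We prove Theorem 13. Given a graph, consider the following two-prover game. The verifier picks a random edge and a random endpoint of it. The first prover receives the edge and assigns distinct colors to its ends. The second receives the endpoint and colors it. They win if they agree on that endpoint.

If every coloring leaves more than a $\kappa$ fraction of the edges monochromatic, the game has value at most $1-\kappa/2$. By the parallel repetition theorem (Raz, 1998), its $t$-fold repetition then has value at most $2^{-\kappa't}$, for a constant $\kappa'>0$. Choose $t=O(\log(1/\gamma))$ so that this is less than $\gamma^2/2$.

Create a goal fluent $g$, and a fluent $(q,b)$ for each question $q$ to either prover in the repeated game and each answer $b$ to it. A demonstration draws a pair of questions as the verifier does. Initially $g$ and the fluents of these two questions are false, and all other fluents are true. The transition makes true $g$ and the two fluents of a uniformly random winning pair of answers. These data can be generated from the graph alone.

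If $\chi$ is a proper coloring, the same data arise from an action with $r=6^t$ outcomes. It picks independent uniform permutations $\sigma_1,\ldots,\sigma_t$ of the colors. It then makes true $g$ and, for every question, the answer prescribed by $\sigma_1\circ\chi,\ldots,\sigma_t\circ\chi$.

Suppose the learner succeeds, and draw a partial assignment $e$ from its model. Define strategies that answer $q$ with $b$ if $(q,b)$ is the only fluent of $q$ that $e$ sets to true, and arbitrarily otherwise. For question pairs of total probability at least $\gamma$, the model's successor lies in the true support with probability at least $\gamma$. Whenever it does, the strategies win. Their expected value is therefore at least $\gamma^2$, so with probability at least $\gamma^2/2$ their value is at least $\gamma^2/2$.

We compute this value in polynomial time and accept if it is at least $\gamma^2/2$. A 3-colorable graph is accepted with constant probability, and a graph of the other kind is never accepted. ■

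## Appendix C. Convergence of Empirical Estimates

We prove Lemma 2. Fix $a$, a set $U$ of size at most $2v$, and a context $\rho$ that assigns all of $\mathrm{pa}_a(U)$. By locality, $s'_U$ has the same law $R$ in every state that agrees with $\rho$.

Read the demonstrations one after another. Whether a transition matches $(a,\rho)$ is determined before its disturbance is drawn. So at each matching transition, $s'_U$ has law $R$ conditional on the entire past. If there are fewer than $N$ matches, append independent draws from $R$ for the sake of the analysis. The first $N$ values are then independent with law $R$.

By Hoeffding's inequality, the frequency of a given pattern $b$ deviates from $R(b)$ by more than $\eta/(3\cdot4^v)$ with probability at most

$$2\exp\left(-\frac{2N\eta^2}{9\cdot16^v}\right)\le\frac{\delta}{2|A|M^2}.$$

There are at most $|A|M^2$ choices of $(a,\rho,U,b)$, and each table has at most $4^v$ entries. Thus, with probability at least $1-\delta/2$, every stored table whose context assigns all of $\mathrm{pa}_a(U)$ has error at most $\eta/3$ in norm.

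Assume this event, and let $(s,a)$ be covered. Put $J^*=\mathrm{pa}_a(U)$, which has size at most $k$. For every $|J'|\le k$, the table $\mu_U^{a,s_{J^*\cup J'}}$ is within $\eta/3$ of $Q_U^{s,a}$. Hence $J^*$ is stable. Conversely, for any stable $J$, taking $J'=J^*$ gives

$$\big\|\mu_U^{a,s_J}-Q_U^{s,a}\big\|\le\big\|\mu_U^{a,s_J}-\mu_U^{a,s_{J\cup J^*}}\big\|+\big\|\mu_U^{a,s_{J\cup J^*}}-Q_U^{s,a}\big\|\le\eta . \qquad ■$$
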